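# Combinatorial Categorized Bandits with Self-Interested Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage recommendation, $N$ experts each rank the items of one category, and an aggregator learns which $K$ items to display. Existing algorithms take the rankings on trust, although an expert can gain exposure by misreporting. We ask how much regret it costs to make honest ranking an equilibrium, without payments. For every fixed $N\ge2$, the minimax regret of exactly truthful algorithms over $T\ge\sqrt{NK}$ rounds is $K^{3/4}\sqrt T$, up to logarithmic factors. This lies strictly between the $\sqrt{KT}$ achievable when experts are always honest and the $K\sqrt T$ needed without rankings. For general $N\le K$, our upper and lower bounds differ by $\sqrt N$ and logarithmic factors. The algorithm penalizes disorder within a list, and its truthfulness rests on a rearrangement inequality for sliding windows. Such a penalty is unavoidable: a truthful algorithm that also tolerates harmless ranking mistakes has regret of order $K\sqrt T/\log^4K$ or more.

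## 1 INTRODUCTION

Large recommender systems often divide the work of filling a page. Each of $N$ nominators, or experts, ranks the items of its own category, and an aggregator shares $K$ slots among the resulting lists. Chowdhury et al. [2023] model the aggregator as a combinatorial semi-bandit learner that knows every list to be sorted by mean reward. It then only has to learn how long a prefix to take from each list.

The experts, however, compete for slots. A news desk or a seller wants its own items displayed, and it controls the ranking on which the aggregator relies. Why should it rank honestly?

As an example, let $N=K=2$, with mean rewards $(0.9,0.4)$ in the first category and $(0.5,0.5)$ in the second. The Ordered Combinatorial UCB algorithm of Chowdhury et al. plays the best allocation of prefixes in all but $O(\log T)$ rounds in expectation. With honest lists, this allocation takes one item from each. If the first expert reverses its list, the best allocation takes both of its items. Its exposure doubles, its clicks per round rise from $0.9$ to $1.3$, and the aggregator suffers linear regret.

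Ignoring the rankings prevents this manipulation but discards useful information. We determine how much of that information can be kept.

### 1.1 OUR CONTRIBUTIONS

Call an algorithm *truthful* if honest ranking is a Nash equilibrium on every instance.

**Lower bounds.** Every truthful algorithm has worst-case regret $\Omega(N^{1/4}K^{3/4}\sqrt T)$, even if we allow lies that raise an expert's utility by up to 25% (Theorem 3.1). The deviation behind this bound is a random shuffle. If a truthful algorithm must also perform well when the lists are misordered but the best $K$ items still form prefixes, the bound rises to $\Omega(K\sqrt T/\log^4K)$ (Theorem 3.2).

**Regret minimization.** We give an exactly truthful algorithm with regret $\widetilde O((NK)^{3/4}\sqrt T+NK)$ (Theorem 5.1). Its main component is a test that pools rewards across a prefix in a way that reordering or withholding items cannot exploit (Section 4).

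For fixed $N$, regret $\widetilde O(\sqrt{KT}+K)$ is achievable when incentives are ignored (Remark 5.6). The price of truthfulness at long horizons is therefore at least $K^{1/4}$, up to logarithmic factors.

### 1.2 RELATED WORK

Jedor et al. [2019] study bandits with an order between categories. Chowdhury et al. [2023] use an order within categories, refining the analysis of Kveton et al. [2015]. Seznec et al. [2020] pool observations of a monotone sequence over windows in rotting bandits. None of these works considers incentives. Work on strategic bandits treats other manipulations, such as bids [Babaioff et al., 2014], withheld rewards [Braverman et al., 2019] and misreported features [Kleine Buening et al., 2024]. The last of these excludes agents whose reports conflict with the data, as we also do.

The closest work on eliciting rankings concerns peer review. The isotonic mechanism of Su [2021] is truthful when utility is convex in the scores, a condition that fails when an author counts accepted papers. For that utility, Zhang et al. [2024] give truthful sequential review mechanisms and assess their accuracy by simulation. Shan et al. [2024] study a related one-shot acquisition problem, and Hays et al. [2026] prove asymptotic truthfulness for producer rankings in model arenas. We know of no earlier minimax rate for truthful selection from rankings.

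We borrow several techniques. The lower bounds use the chi-square method for mixtures [Ingster and Suslina, 2003] and moment matching [Lepski et al., 1999]. The first half of Lemma 4.2 is a rearrangement argument in the style of Hardy et al. [1952]. Turning samples into coins of prescribed bias, in order to control incentives, follows Dughmi et al. [2017]. Making an almost truthful mechanism exact by adding a strictly truthful part follows Nissim et al. [2012].

## 2 PROBLEM SETUP

There are $N$ experts, each owning $M$ items, where $2\le N\le K\le M$. Every item has a reward distribution on $[0,1]$. Rewards are independent across items and rounds.

Before the first round, each expert submits an ordered list of $K$ of its items. The learner identifies items by their positions, and $\mu_{i,j}$ denotes the mean at position $j$ of list $i$. A list is *honest* if it contains the expert's $K$ best items in nonincreasing order of mean.

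The learner knows $T$. In each round it plays $K$ submitted items and observes their rewards. An *allocation* is a vector $z\in\mathbb Z_{\ge0}^N$ with $\sum_i z_i=K$, and it plays the first $z_i$ items of list $i$. Our algorithm plays only allocations, while our lower bounds allow arbitrary sets.

**Regret.** The regret $R_T$ is $T$ times the sum of the $K$ largest means, minus the expected total reward. Lists are honest unless stated otherwise.

**Truthfulness.** Each play of an item with mean $x$ gives its owner utility
$$g(x)=\alpha+(1-\alpha)x,\qquad \alpha\in[0,1].$$
Thus $\alpha=1$ counts impressions and $\alpha=0$ counts clicks. An algorithm is *truthful* if, on every instance, an honest list maximizes each expert's expected total utility when the other lists are honest. This is ex post incentive compatibility. Our lower bounds assume it for a single $\alpha$, and our algorithm satisfies it for all $\alpha$.

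We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 3 LOWER BOUNDS: THE PRICE OF TRUTHFULNESS

In this section, we show that an expert with items of mixed quality can pass for one whose items are all good.

### 3.1 CUMULATIVE REGRET

**Theorem 3.1 (Lower bound).** *Suppose that no unilateral deviation from honest lists multiplies an expert's expected utility by more than $5/4$. Then, on some Bernoulli instance,*
$$R_T\ge N^{1/4}K^{3/4}\sqrt T/2500 .$$

*Proof.* Put $s=\lfloor N/2\rfloor$, $m=\lfloor K/(2s)\rfloor$ and $\Delta=1/(100\,m^{1/4}\sqrt T)$. All items of expert $N$ have mean $1/2$. Each expert $i\le s$ has $2m$ *live* items. All remaining items have mean $0$. Each expert $i\le s$ independently receives one of two equally likely types.

- *Flat:* every live item has mean $1/2+\Delta$.
- *Split:* each live item independently has mean $1/2+3\Delta$ or $1/2-\Delta$, with equal probability.

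At most $K$ means exceed $1/2$. So if item $e$ is played $n_e$ times in expectation,
$$R_T=\sum_e\big[(\mu_e-\tfrac12)_+(T-n_e)+(\mu_e-\tfrac12)_-\,n_e\big].\tag{1}$$

Fix $i\le s$ and the means of the other experts. Let $X_F\le2mT$ be the expected number of plays of its live items when it is flat. Let $X_S$ be the expected number of plays of all its items when it is split, averaged over its means. Its contributions to (1) in the two cases are at least
$$\Delta(2mT-X_F)\qquad\text{and}\qquad\Delta(X_S-mT).$$

A split expert can list its live items first, in an order independent of their means. Compare the law of its full reward table with that of a flat expert. Put $p=1/2+\Delta$ and $x=4\Delta^2/(p(1-p))\le17\Delta^2$. Then
$$1+\chi^2=\Big(\tfrac12(1+x)^T+\tfrac12(1-x)^T\Big)^{2m}\le\cosh(Tx)^{2m}\le e^{mT^2x^2}.$$
The total variation distance is therefore below $1/100$, and the deviation earns at least $X_F-mT/50$ expected plays of live items.

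Apply the incentive assumption to each realization of the means, and average. Since $g(\frac12-\Delta)/g(\frac12+3\Delta)\ge49/53$, we obtain $X_S\ge0.7(X_F-mT/50)$. The two contributions thus sum to at least $\Delta mT/3$.

Summing over $i$, the average regret is at least $s\Delta mT/6$. The claim follows from $m\ge K/(4s)$ and $s\ge N/3$. ∎

### 3.2 HARMLESS MISTAKES

Call a profile of lists *harmless* if some allocation consists of $K$ best items. Honest profiles are harmless.

**Theorem 3.2 (Disorder must be penalized).** *Let $n=\lceil\log_2K\rceil+3$. Every truthful algorithm has regret at least $K\sqrt T/(128n^4)$ on some Bernoulli instance with a harmless profile.*

*Proof.* Put $A=1/(32n\sqrt T)$ and $\Delta=A(1-\cos\frac{\pi}{2n})\ge A/n^2$. For $k$ uniform on $\{0,\dots,n-1\}$, let $P$ and $Q$ be the laws of
$$A\Big(\cos\frac{\pi}{2n}-\cos\frac{(2k+1)\pi}{n}\Big)\qquad\text{and}\qquad A\Big(\cos\frac{\pi}{2n}-\cos\frac{2k\pi}{n}\Big).$$
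Their moments of order below $n$ agree, because $n$ equally spaced angles integrate trigonometric polynomials of degree below $n$ exactly. Both laws are supported in $[-2A,2A]$. Under $P$ the value is at least $\Delta$. Under $Q$ it is $-\Delta$ with probability $1/n$ and positive otherwise.

Expert 1 has $K$ items with means $1/2+\theta_l$, where the $\theta_l$ are i.i.d. from $P$ or from $Q$. Expert 2 has means $1/2$, and all other means are $0$. Suppose expert 1 lists its $K$ items in the order $l=1,\dots,K$. Under $P$ this profile is harmless.

The $T$ rewards of one item, written as signs $\epsilon_t$, have density $\mathbb E\prod_t(1+2\theta\epsilon_t)$ relative to fair coins. Expanding the product shows that the two densities have squared $L^2$ distance at most $4\sum_{k\ge n}(16TA^2)^k$. The two full reward tables are therefore within $2K4^{-n}\le1/(4n)$ in total variation.

Let $X_P$ be expert 1's expected number of plays under $P$ with this list, and $X_Q$ the number under $Q$ with an honest list. Since $g(\frac12-2A)/g(\frac12+2A)\ge1-8A\ge1-\frac1{4n}$, truthfulness gives $X_Q\ge X_P-KT/(2n)$.

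By (1), the two average regrets are at least $\Delta(KT-X_P)$ and $\Delta(X_Q-KT+KT/n)$. Their sum is at least $\Delta KT/(2n)$, so one of them is at least $\Delta KT/(4n)$. ∎

## 4 PREFIX TEST: POOLING WITHOUT MANIPULATION

In this section, we test whether the first $j$ items of one list all have mean at least $\lambda$. Testing items separately wastes samples, while averaging them lets good items carry bad ones. We average over windows of length about $\sqrt j$ and charge for the variation inside each window.

From now on, $L=\lceil C_0\log(KT)\rceil$ for a large absolute constant $C_0$. A quantity is *negligible* if it is at most $C(KTL)^Ce^{-L/C}$, where $C$ is an absolute constant independent of $C_0$. Square roots and polynomial multiples of negligible quantities are negligible. We choose $C_0$ last, so that the finitely many such bounds we use are below $1/(8KT)$.

### 4.1 ALGORITHM

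Fix $j\le K$, $\lambda\in[0,1]$ and an odd integer $n\le T$. Let $\nu$ be the mean vector of the list.

To draw a *sign* of item $l$, take $n$ fresh rewards of that item. Replace each reward $X$ by an independent $\pm1$ variable with mean $(X-\lambda)/2$, and return the majority. The mean $y_l$ of the sign is an odd increasing function of $\nu_l-\lambda$, and
$$|y_l|\ge\tfrac15\min\{1,\sqrt n\,|\nu_l-\lambda|\}.\tag{2}$$
Indeed, the mean of the majority of $n$ variables with mean $x$ has derivative $n\binom{n-1}{(n-1)/2}2^{1-n}(1-x^2)^{(n-1)/2}$. This is at least $\frac25\sqrt n$ for $|x|\le n^{-1/2}$.

Extend $y=(y_1,\dots,y_j)$ to the mirrored sequence
$$\hat y=(\dots,1,1,\;y_1,\dots,y_j,\;y_j,\dots,y_1,\;1,1,\dots),$$
with the items at positions $1,\dots,2j$. Signs at all other positions equal $+1$. Put $b=\lceil\sqrt j\rceil$. Let $W_k=\{k-b+1,\dots,k\}$, and let $x_k$ be the average of $\hat y$ over $W_k$. The *windows* are the sets $W_k$ with $1\le k\le2j+b-1$. Put $\sigma=7b\sqrt L$.

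**Algorithm 1: Prefix Test $(j,\lambda,n)$**

1. *To generate a statistic $Z$:* For each position $l\in\{1,\dots,2j\}$, draw signs $V_l,V_l'$ and a stock of $L$ further signs. In each window, independently pick $b$ positions uniformly with replacement. The $a$-th pick of a position within that window reads the $a$-th sign of its stock, so stocks are reused across windows. If a stock runs out, the test fails. With $\bar x_k$ the average of the $b$ signs read in $W_k$, set
$$Z=\sum_{l=1}^{2j}\Big[\big(1-\tfrac1b\big)V_lV_l'+\tfrac1b\Big]+b-1-\sum_k(\bar x_k)_+^2 .$$
2. *To toss a coin:* Generate independent statistics $Z_1,\dots,Z_L$. Clip each number $1-(Z_a+\sigma)/(\sigma L)$ to $[0,1]$. Return heads with probability equal to the product of the clipped numbers.
3. *Pass* if both of the following hold: (A) for every $l\le j$, the average of $L$ fresh signs of item $l$ is at least $-1/10$; (B) at least $L/20$ of $L$ independent coins are heads.

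The test uses at most $4L^3n$ rewards from each of the first $j$ items.

### 4.2 PROBABILITY OF ERROR

The probability $p(\nu)$ of passing depends on the rewards only through $\pm1$ variables with means $(\nu_l-\lambda)/2$. It is therefore defined for all $\nu\in[-1,2]^K$.

**Proposition 4.1 (Prefix test).** *There is a function $\pi:[-1,2]^K\to[0,1]$ with the following properties.*

1. *The difference $|p-\pi|$ is uniformly negligible. Both functions are $C^2$, with first and second partial derivatives bounded by $(KTL)^{O(1)}$.*
2. *If $\mu$ and $\mu'$ are the mean vectors of an honest list and any other list of the same expert, then $\pi(\mu)\ge\pi(\mu')$.*
3. *If $\mu\in[0,1]^K$ is nonincreasing and $\mu_j\ge\lambda$, then $1-\pi(\mu)$ is negligible.*
4. *If $\mu\in[0,1]^K$ and $\sum_{l\le j}(\lambda-\mu_l)_+^2>L\sqrt j/n$, then $\pi(\mu)$ is negligible.*

#### 4.2.1 Proof

Let $\bar x$ be the average of $b$ independent signs with mean $x$, and define
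$$G(x)=\mathbb E(\bar x)_-^2,\qquad H(x)=\mathbb E(\bar x)_+^2.$$
These are Bernstein polynomials, so both are convex and $G$ is nonincreasing. Moreover,
$$G(x)\ge x_-^2,\qquad G(0)=\tfrac1{2b},\qquad G(x)+H(x)=\big(1-\tfrac1b\big)x^2+\tfrac1b .\tag{3}$$
Define
$$J(y)=\sum_k\Big[\frac1b\sum_{l\in W_k}H(\hat y_l)-H(x_k)\Big]\ge0,\qquad \Psi(y)=2\sum_{l\le j}G(y_l)+J(y).$$
The term $J$ is the penalty for disorder. We first show that honesty minimizes it, even against lists that move other items into the prefix.

**Lemma 4.2 (Rearrangement).** *Let $y$ consist of the $j$ largest elements of a finite multiset in $[-1,1]$, in nonincreasing order. Let $y'$ be any ordered selection of $j$ of its elements. Then $J(y)\le J(y')$.*

*Proof.* The functional $J$ is linear in $H$ and vanishes for affine $H$. Up to an affine function, $H(x)=\int_{-1}^1(x-t)_-H''(t)\,dt$. So it suffices to treat $H(x)=(x-t)_-$ with $-1<t<1$.

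For an arbitrary sequence $w$ of length $j$, put $u_l=\hat w_l-t$ and $S_k=\sum_{l\in W_k}u_l$. Then
$$bJ(w)=b\sum_l(u_l)_-+\min_{A}\sum_{k\in A}S_k,$$
where $A$ ranges over finite subsets of $\mathbb Z$.

Let $q_w$ be the number of negative entries of $u$. Let $F_w(\ell)$ be $\sum_l(u_l)_-$ plus the sum of the $\ell$ smallest entries of $u$. Interpolated linearly, $F_w$ is convex on $[0,\infty)$, nonincreasing on $[0,q_w]$, and zero at $q_w$.

*Step 1: reordering.* Let $A=\{k_1<\dots<k_a\}$. The sum $\sum_{k\in A}S_k$ runs over the $a\times b$ array of positions $k_e-b+d$, which increase strictly in both $e$ and $d$. Partition the array into hooks according to the value $s=\min(d,a-e+1)$. For $1\le s\le b$, hook $s$ has size
$$\ell_s(a)=\begin{cases}a+b+1-2s,&s\le a,\\0,&s>a,\end{cases}\qquad\text{and}\qquad\sum_{s=1}^b\ell_s(a)=ab.$$
Each hook is a chain in the coordinatewise order, so its positions are distinct. Hence
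$$bJ(w)\ge\min_{a\ge0}\sum_{s=1}^bF_w(\ell_s(a)).\tag{4}$$

If $A$ is an interval, the hooks are concentric intervals of positions, and we can place their center at $j$ or $j+\frac12$. For the sorted sequence $y$, each such interval carries smallest entries of $u$. So (4) is an equality for $w=y$.

*Step 2: changing the selection.* If $q_y=0$, then $J(y)=0$ and we are done. Otherwise $y$ contains every element that is at least $t$, together with the elements closest to $t$ from below. In particular $c=q_{y'}-q_y\ge0$.

Now $F_w(q_w-d)$ is the total magnitude of the $d$ negative entries closest to zero, and $F_w(q_w+d)$ is the sum of the $d$ smallest nonnegative entries. Both are at least as large for $y'$ as for $y$. Thus
$$F_{y'}(\ell+c)\ge F_y(\ell)\qquad\text{for all integers }\ell\ge0.$$

Suppose $a\ge c$. For $s\le a-c$ we have $\ell_s(a)=\ell_s(a-c)+c$. For the remaining $s$, if any, $\ell_s(a-c)=0$, and comparing totals shows that the $\ell_s(a)$ average to $c$. Jensen's inequality gives
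$$\sum_sF_{y'}(\ell_s(a))\ge\sum_sF_{y'}(\ell_s(a-c)+c)\ge\sum_sF_y(\ell_s(a-c))\ge bJ(y).$$
If $a<c$, then
$$\sum_sF_{y'}(\ell_s(a))\ge bF_{y'}(a)\ge bF_{y'}(c)\ge bF_y(0)\ge bJ(y).$$
Applying (4) to $y'$ completes the proof. ∎

**The ideal probability.** For each statistic, a stock runs out with probability at most $(2j+b)b/(L+1)!$. This is negligible, so we may analyze unlimited stocks. Then $\mathbb E(\bar x_k)_+^2=H(x_k)$. Each position $1,\dots,2j$ lies in $b$ windows and $H(1)=1$, so (3) gives $\mathbb EZ=\Psi(y)$.

By Hoeffding's inequality, the first sum in $Z$ deviates from its mean by more than $2b\sqrt L$ with probability at most $2e^{-L}$. Split the last sum according to $k\bmod b$. The windows in one class are disjoint. They read at most $3b^2$ independent signs, each affecting the sum by at most $4/b$. By McDiarmid's inequality, a class deviates by more than $5\sqrt L$ with probability at most $2e^{-L}$. Hence $|Z-\Psi|\le\sigma$ except with negligible probability.

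It follows that the probability of heads differs negligibly from
$$h(\Psi)=\Big(1-\frac{\Psi+\sigma}{\sigma L}\Big)_+^L.$$
To see this, first suppose $0\le\Psi\le\sigma(L-2)$. Clipping is then inactive whenever $|Z-\Psi|\le\sigma$, and $|Z|=O(K)$ always. If instead $\Psi>\sigma(L-2)$, both probabilities are at most $(3/L)^L$.

Define $\pi$ as the probability of passing when the coins in (B) have bias exactly $h(\Psi(y))$.

**Property 1.** We have just shown that $|p-\pi|$ is negligible. The function $p$ is the expectation of a bounded function of polynomially many independent signs with means affine in $\nu$, which gives its derivative bounds. The function $\pi$ is a bounded-depth composition of such expectations, sums of $O(K)$ terms, and $h$. The function $h$ is $C^2$ with bounded derivatives on $[0,\infty)$.

**Property 2.** Since $y_l$ is increasing in $\nu_l$, the honest vector $y$ dominates the sorted version of $y'$ coordinatewise. So honesty maximizes the probability of (A) and minimizes $\sum_lG(y_l)$. It minimizes $J$ by Lemma 4.2. As $h$ is nonincreasing, it also maximizes the probability of (B), which is independent of (A).

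**Property 3.** Here $y$ is nonincreasing and nonnegative, so (A) fails with negligible probability. By (3) and the convexity of $G$, the term of $J$ for a window is at most the variance of $\hat y$ on that window. This is at most a quarter of its range there, and the ranges sum to at most $2(b-1)$. Hence
$$\Psi\le j/b+b/2\le\sigma,\qquad h(\Psi)\ge(1-2/L)^L\ge1/10.$$
So (B) also fails with negligible probability.

**Property 4.** If some $\lambda-\mu_l$ with $l\le j$ exceeds $n^{-1/2}$, then $y_l\le-1/5$, and (A) holds with negligible probability. Otherwise (2) and (3) give $\Psi\ge\frac2{25}L\sqrt j\ge3\sigma$ for large $C_0$. Then $h(\Psi)\le e^{-4}<1/50$, and (B) holds with negligible probability. ∎

## 5 TRUTHFUL REGRET MINIMIZATION

In this section, we build a bandit algorithm from the test. Exploration is itself exposure, so we use a fixed schedule in which passing more tests never reduces an expert's scheduled share of a page.

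### 5.1 ALGORITHM

If $T\le2N$, play a fixed allocation. This is truthful and has regret at most $2NK$. Assume from now on that $T>2N$. For $r\ge0$, put
$$n_r=16^r,\qquad\tau_r=4L^6n_r,\qquad\rho_r(j)=5\Big(j^{3/4}\sqrt{L/n_r}+j/n_r\Big),$$
$$\beta_r=20(1+\ln K)\Big(N^{1/4}K^{3/4}\sqrt{L/n_r}+K/n_r\Big).$$
Then $\beta_{r+1}\le\beta_r/4$. By concavity, every allocation $z$ satisfies
$$2(1+\ln K)\sum_i\rho_r(z_i)\le\beta_r/2.\tag{5}$$

**Indices.** Let $d(j)$ be the largest power of two dividing $j$, and let $n_{r,j}$ be the largest odd positive integer at most $n_rd(j)/j$. If there is none, set $Q^r_{i,j}=1$. Otherwise, bisect $[0,1]$ for $\lceil\log_2T\rceil$ steps. At each midpoint $\lambda$, run Prefix Test $(j,\lambda,n_{r,j})$ on list $i$ with fresh rewards. Keep the upper half on a pass and the lower half otherwise. The final upper endpoint is $Q^r_{i,j}$.

We have $\sum_{j\le K}d(j)/j\le(1+\log_2K)(1+\ln K)\le L^2$. So $\tau_r$ plays of a prefix suffice to compute all of its indices.

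**Pages.** For an $N\times K$ array $U$ with nonincreasing rows, write
$$f^U(z)=\sum_i\sum_{j\le z_i}U_{i,j},\qquad \operatorname{gap}_U(z)=\max_{z'}f^U(z')-f^U(z).$$
The page $P_i(U,\beta)$ gives list $i$ the share $m_i=\max\{z_i:\operatorname{gap}_U(z)\le\beta\}$. It fills the remaining slots with the largest entries of the other rows, breaking ties by row and then by position. Its gap is at most $\beta$.

**Algorithm 2: Truthful Ordered Elimination**

1. In round $i\le N$, play all of list $i$ and observe rewards $X_{i,1},\dots,X_{i,K}$.
2. In round $N+i$, for $i\le N$, give list $i$ a uniformly random number of slots in $\{1,\dots,K\}$ with probability
$$\frac12+\frac{\sum_l(K+1-l)X_{i,l}}{K(K+1)},$$
and no slots otherwise. List $i+1$ (cyclically) fills the page.
3. Set $U^0\equiv1$. For phases $r=1,2,\dots$, until time runs out:
   - For each $i$, play $P_i(U^{r-1},\beta_{r-1})$ for $\tau_r$ rounds. Let $m_i^{r-1}$ be list $i$'s share of that page.
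   - From those rounds, compute $Q^r_{i,j}$ for $j\le m_i^{r-1}$. For these $j$, set $U^r_{i,j}=\min\{U^{r-1}_{i,j},Q^r_{i,1},\dots,Q^r_{i,j}\}$. Set the other entries to $-\infty$.
   - *Flag* list $i$ if $U^{r-1}_{i,j}-U^r_{i,l}>\rho_{r-1}(j)/(j-l+1)$ for some $l\le j\le m_i^{r-1}$.
   - If any list is flagged, take the smallest flagged $i$ and give all remaining pages to list $i+1$ (cyclically).

### 5.2 CUMULATIVE REGRET

**Theorem 5.1 (Truthfulness and regret).** *Algorithm 2 is truthful for every $\alpha\in[0,1]$, and with honest lists*
$$R_T\le C\big((NK)^{3/4}\sqrt T+NK\big)\log^8(KT)$$
*for an absolute constant $C$. If $T>2N$, an expert who unilaterally changes its mean vector from the honest $\mu$ to $\mu'$ loses at least $\|\mu-\mu'\|_1/(8K)$ in expected utility.*

**Comparison with prior work.** The gap-free bound of Kveton et al. [2015], applied to Ordered Combinatorial UCB with its $NK$ items, has leading term $K\sqrt{NT\log T}$. That algorithm is manipulable, as Section 1 shows. Theorem 5.1 improves the leading term by $(K/N)^{1/4}$, up to logarithmic factors, while achieving exact truthfulness. By Theorem 3.1, the exponent of $K$ is optimal.

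#### 5.2.1 Proof

Every test uses fresh rewards. We may therefore draw in advance a *table* of independent test outcomes, with one entry for each list, completed phase, position and possible midpoint. The table has polynomially many entries.

The *reference process* reads the whole table. It computes arrays $\widetilde U^r$ by the same formula for all $j\le K$. It plays the pages $P_i(\widetilde U^{r-1},\beta_{r-1})$ on the same schedule and never flags a list.

Call an honest list *accurate* if all its table entries covered by Proposition 4.1(3) pass and all those covered by Proposition 4.1(4) fail. An honest list is accurate except with negligible probability, whether the table is drawn with the probabilities $p$ or $\pi$.

**Lemma 5.2 (Accuracy).** *For an accurate list $i$ and all $l\le j$,*
$$\mu_{i,j}\le\widetilde U^r_{i,j}\le\mu_{i,l}+\frac{\rho_r(j)}{j-l+1}.$$

*Proof.* Drop the index $i$. A failed midpoint at position $k$ exceeds $\mu_k$, so $Q^r_k\ge\mu_k$. This gives the left inequality.

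Put $h=j-l+1$. If $n_rh<4j$, which includes the case $r=0$, then $\rho_r(j)/h>1$ and the right inequality is trivial.

Otherwise, let $d$ be the largest power of two at most $\lceil h/2\rceil$, and let $k$ be the largest multiple of $d$ at most $j$. Then $d\ge h/4$ and $k-l+1\ge h/2$. Also $n_{r,k}\ge n_rh/(12j)$.

The final lower endpoint $\lambda$ at position $k$ is either $0$ or a passed midpoint. Items $l,\dots,k$ have means at most $\mu_l$, so
$$\frac h2(\lambda-\mu_l)_+^2\le\frac{L\sqrt k}{n_{r,k}}\le\frac{12Lj^{3/2}}{n_rh}.$$
Finally, $\widetilde U^r_j\le\lambda+1/T$, and $1/T\le1/n_r\le j/(n_rh)$ for a completed phase. ∎

**Lemma 5.3 (Comparing gaps).** *Let $X\ge Y$ be finite-valued arrays with nonincreasing rows. Say they are close up to an allocation $z$ if $X_{i,j}-Y_{i,l}\le\rho_r(j)/(j-l+1)$ for all $i$ and all $l\le j\le z_i$.*

*(a) If they are close up to $z$, then $\operatorname{gap}_Y(z)\le2\operatorname{gap}_X(z)+\beta_r/2$.*

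*(b) If they are close up to a maximizer $z^\circ$ of $f^X$, then $\operatorname{gap}_X(z)\le2\operatorname{gap}_Y(z)+\beta_r/2$ for every $z$.*

*Proof.* For every array $U$ with nonincreasing rows and every $\lambda$,
$$\operatorname{gap}_U(z)\le\sum_i\Big[\sum_{j\le z_i}(\lambda-U_{i,j})_++\sum_{j>z_i}(U_{i,j}-\lambda)_+\Big],\tag{6}$$
with equality when $\lambda$ is the $K$-th largest entry of $U$.

(a) Let $\lambda$ be the $K$-th largest entry of $X$. For $l\le z_i$, put $j=\lfloor(l+z_i)/2\rfloor$. Closeness gives
$$(\lambda-Y_{i,l})_+\le(\lambda-X_{i,j})_++\frac{2\rho_r(z_i)}{z_i-l+1}.$$
Each $j$ occurs at most twice. Sum these inequalities, use $Y\le X$ for positions beyond $z_i$, and apply (5) and (6).

(b) Let $\lambda$ be the $K$-th largest entry of $Y$. We have
$$\operatorname{gap}_X(z)=\sum_i\Big[\sum_{z_i<j\le z_i^\circ}(X_{i,j}-\lambda)+\sum_{z_i^\circ<j\le z_i}(\lambda-X_{i,j})\Big].$$
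In the second sum use $X\ge Y$. In the first, put $l=\lceil(z_i+j)/2\rceil>z_i$, so that
$$X_{i,j}-\lambda\le(Y_{i,l}-\lambda)_++\frac{2\rho_r(z_i^\circ)}{j-z_i}.$$
Each $l$ occurs at most twice, and (5) and (6) again finish the proof. ∎

**Lemma 5.4 (Simulation).** *On any table, Algorithm 2 plays the pages of the reference process until the first phase that ends with a flag. It never flags an accurate list.*

*Proof.* Let $\mathcal Z_r=\{z:\operatorname{gap}_{\widetilde U^r}(z)\le\beta_r\}$. Assume inductively that the pages of phase $r$ agree, and that $U^{r-1}=\widetilde U^{r-1}$ at positions $j\le m_i^{r-1}$. Then $U^r=\widetilde U^r$ at these positions too. By Lemma 5.2, no accurate list is flagged.

Suppose no list is flagged. Every allocation in $\mathcal Z_{r-1}$ satisfies $z_i\le m_i^{r-1}$, including the maximizers of $f^{\widetilde U^{r-1}}$. Lemma 5.3(b) therefore gives, for $z\in\mathcal Z_r$,
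$$\operatorname{gap}_{\widetilde U^{r-1}}(z)\le2\beta_r+\beta_{r-1}/2\le\beta_{r-1}.$$
So $\mathcal Z_r\subseteq\mathcal Z_{r-1}$, and no allocation in $\mathcal Z_r$ uses an entry that the algorithm sets to $-\infty$. The maximum value, the near-optimal set and the next pages are thus the same for $U^r$ and $\widetilde U^r$. Also $m_i^r\le m_i^{r-1}$, which completes the induction. ∎

**Lemma 5.5 (Monotonicity).** *Changing table entries of list $k$ from fail to pass does not decrease its share in any round of the reference process.*

*Proof.* The output of a bisection is nondecreasing in its outcomes. So row $k$ of each $\widetilde U^r$ rises, and the other rows are unchanged.

For a page $P_i(U,\beta)$, let $v_1\ge v_2\ge\cdots$ be the entries outside row $i$. The best value with $z_i=m$ has nonincreasing increments $U_{i,m}-v_{K-m+1}$. Hence
$$m_i=\max\Big\{m\le K:\ \sum_{l\le m}(v_{K-l+1}-U_{i,l})_+\le\beta\Big\}.$$
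This is nondecreasing in row $i$, which settles the case $k=i$. It is nonincreasing in the other rows. So if $k\ne i$, list $k$ competes with larger entries for at least as many remaining slots. ∎

**Regret.** Suppose all lists are accurate. The complementary event contributes at most $1$ to the regret. By Lemmas 5.2, 5.3(a) and 5.4, each round of phase $r$ costs at most $\frac52\beta_{r-1}$. There are at most $L$ phases, and phase $r$ has length $T_r\le\min(T,N\tau_r)$. Therefore
$$T_r\sqrt{L/n_{r-1}}\le8L^{7/2}\sqrt{NT},\qquad T_rK/n_{r-1}\le64NKL^6.$$
Summing over phases and adding $2NK$ for the opening rounds gives the regret bound.

**Incentives during the phases.** Fix an expert $i$, with all other experts honest. Let $\mu$ be its honest mean vector and $\mu'$ that of a deviation. Put
$$D=\|\mu-\mu'\|_1,\qquad\Lambda(m)=\sum_{l\le m}g(\mu_l).$$
The function $\Lambda$ is nondecreasing, and no prefix of length $m$ gives the expert more than $\Lambda(m)$.

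For $\nu\in[-1,2]^K$, let $\Phi(\nu)$ be the expected sum of $\Lambda(z_{t,i})$ over the phases of Algorithm 2, when list $i$'s table entries have probabilities $p(\nu)$. During the phases, honesty earns exactly $\Phi(\mu)$ and the deviation earns at most $\Phi(\mu')$.

Define $\widetilde\Phi(\nu)$ in the same way for the reference process, with $\pi$ in place of $p$ throughout the table. By Proposition 4.1(2), the tables for $\mu$ and $\mu'$ can be coupled monotonically. Lemma 5.5 then gives
$$\widetilde\Phi(\mu')\le\widetilde\Phi(\mu).\tag{7}$$

Next, couple the $p$-table and the $\pi$-table at the same $\nu$. Except with negligible probability, they agree and all other lists are accurate. By Lemma 5.4, only list $i$ can then be flagged, after which it receives nothing. At $\nu=\mu$ it is also accurate except with negligible probability, and then it is never flagged. So $E=\Phi-\widetilde\Phi$ satisfies
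$$E(\nu)\le\delta\ \text{ for all }\nu\in[-1,2]^K,\qquad E(\mu)\ge-\delta,\tag{8}$$
for a negligible $\delta>0$.

A negligible gain could still outweigh the loss from a very small lie, so we need a bound proportional to $D$. Both $\Phi$ and $\widetilde\Phi$ are expectations of $[0,KT]$-valued functions of the table. By Proposition 4.1(1), the second partial derivatives of $E$ are bounded by some $B=(KTL)^{O(1)}$.

Taylor's formula at $\mu$, with steps $\pm\sqrt\delta$ in coordinate $l$, combines with (8) to give $|\partial_lE(\mu)|\le(2+B/2)\sqrt\delta$. If $D\le\sqrt\delta$, a second use of Taylor's formula gives
$$E(\mu')-E(\mu)\le(2+B)\sqrt\delta\,D.$$
If $D>\sqrt\delta$, the same inequality follows directly from (8). The coefficient $(2+B)\sqrt\delta$ is negligible, so (7) yields
$$\Phi(\mu')-\Phi(\mu)\le D/(8K).\tag{9}$$

**Incentives in the opening rounds.** Put $s_k=\sum_{l\le k}(\mu_l-\mu'_l)\ge0$ and $S=\sum_{k=1}^Ks_k$. Since $|\mu_k-\mu'_k|\le s_k+s_{k-1}$, we have $S\ge D/2$.

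In round $N+i$, the expert's expected utility is the probability of receiving slots times the mean utility of a uniformly random prefix. The deviation lowers the first factor by $S/(K(K+1))$ and the second by $(1-\alpha)S/K$. The first factor is always at least $1/2$, and the honest second factor is at least $\alpha(K+1)/2$. The loss is therefore at least
$$\frac{\alpha S}{2K}+\frac{(1-\alpha)S}{2K}\ge\frac D{4K}.$$

In the other opening rounds, the expert's share does not depend on its list, so deviating gains nothing. Together with (9), the total loss is at least $D/(8K)$. ∎

**Remark 5.6 (Experts who are always honest).** If incentives can be ignored, replace $Q^r_{i,j}$ by a window index in the style of Seznec et al. [2020]. Take the minimum, over $l\le j$, of the average reward of items $l,\dots,j$ over $n_r$ rounds plus $\sqrt{L/(n_r(j-l+1))}$. Hoeffding's inequality gives the conclusion of Lemma 5.2 with $\rho_r(j)=2\sqrt{Lj/n_r}+j/n_r$. Take $\beta_r=4(1+\ln K)(2\sqrt{LNK/n_r}+K/n_r)$. The same regret proof then gives $\widetilde O(N\sqrt{KT}+NK)$. So, for fixed $N$, the exponent $3/4$ is caused by incentives alone.

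## 6 CONCLUSIONS AND FUTURE WORK

For a fixed number of experts, the optimal regret under exact truthfulness is $K^{3/4}\sqrt T$ up to logarithmic factors. Rankings from self-interested experts thus remain useful, provided the aggregator commits to penalizing disorder even when the disorder is harmless. We have not optimized constants or logarithmic factors, and the algorithm is meant to establish the rate.

Three questions remain open: i) What is the correct dependence on $N$? Our bounds differ by $\sqrt N$, which the algorithm loses by exploring one list at a time. ii) Can the same rate be achieved with honesty as a dominant strategy? We show that honesty is an equilibrium on every instance, but we do not exclude other equilibria. iii) What is the rate when experts may revise their lists over time?
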